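# Convergence of Positive Synchronous Samplers with a Stationary Gibbs Field, without Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous sampler redraws all pixels at once, independently given the previous image. We study samplers on a finite alphabet whose one-pixel probabilities are bounded away from zero and which leave a Gibbs field invariant. Reversibility is not assumed. When the interactions of each site are uniformly summable, we prove that one step dissipates at least a fixed multiple of the entropy production of the Gibbs sampler. The multiple does not depend on the size of the image or on the range of the interactions.

For samplers of finite range on $\mathbb Z^d$, a logarithmic Sobolev inequality for such a field then gives exponential convergence from every initial image. For shift invariant Markov fields in the plane, exponential convergence holds if and only if the field is weakly mixing. For uniformly continuous fields at any temperature, finite range samplers satisfy the Gibbs equations asymptotically at all but a vanishing fraction of the sites. If the model and the initial law are also shift invariant, every limit point is a Gibbs field.

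**Keywords:** Synchronous sampling, Probabilistic cellular automata, Gibbs random fields, Relative entropy, Simulated annealing.

## 1 Introduction

The relaxation method of Geman and Geman [1] visits one pixel at a time. Under severe blur each pixel interacts with many others, and it is much cheaper to update the whole image at once. Molina, Katsaggelos, Mateos, Hermoso and Segall [2] proposed an annealing algorithm of this kind. They conjectured that it reaches the global maximum *a posteriori* (MAP) estimates, and identified synchronous updating as the obstacle to a proof.

Synchronous updating raises two questions. The first is whether the desired field is stationary; see Kozlov and Vasilyev [3], Lebowitz, Maes and Speer [4] and Younes [5]. The second is whether a sampler with the right stationary field converges to it as a sequential sampler does, at a rate that survives when the image grows. This paper is about the second question.

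For reversible dynamics and shift invariant initial laws, convergence to the set of Gibbs fields is classical (see Holley [6] and [3]). Without reversibility, Dai Pra, Louis and Roelly [7] showed that shift invariant stationary laws are Gibbs. Jahnel and Külske [8] obtained one Gibbs limit point for a shift invariant initial law, and treated other limit points under regularity assumptions on the trajectory.

The closest work is that of Marcovici and Taati [9]. They prove exponential convergence from every initial image when the stationary field has independent pixels. They expect an extension to high temperature Gibbs fields, and they ask whether convergence to the set of Gibbs fields always holds (their Question 1).

In this paper we compare an arbitrary positive synchronous sampler with the Gibbs sampler of its stationary field. The comparison gives the expected extension wherever a logarithmic Sobolev inequality holds. For shift invariant Markov fields in the plane, this is exactly the region of exponential convergence. It also answers the synchronous case of Question 1 at every temperature, outside a vanishing fraction of the sites, and completely for shift invariant initial laws. Stationarity and a finite alphabet are assumed throughout, so we make no claim about the particular algorithm of [2].

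Sect. 2 fixes the notation and Sect. 3 recalls what we need on sequential relaxation. Sect. 4 explains why the usual arguments fail for synchronous samplers. The convergence theorems are stated in Sect. 5 and applied to blurred images in Sect. 6. Sect. 7 contains the conclusions, and the proofs are in the Appendix.

## 2 Notation and Model

### 2.1 Gibbs Fields

Let $V$ be a finite or countable set of sites, and identify the alphabet with $S=\mathbb Z/q\mathbb Z$, $q\ge2$. For $y\in S^V$, the image $y^{i,a}$ is obtained by adding $a$ to $y_i$. On $\mathbb Z^d$ we use the supremum distance.

A *Gibbs field* is a law $\mu$ on $S^V$ whose conditional probabilities
$$\gamma_i(y)=\mu(y_i\mid y_j,\ j\ne i)$$
are continuous and bounded below by some $\tau>0$. They determine the conditional law $\mu_W^\xi$ of each finite set $W$ given the outside values $\xi$. Every pattern on $W$ has probability at least $\tau^{|W|}$. Put
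$$m_{i,a}(y)=\frac{\gamma_i(y^{i,a})}{\gamma_i(y)},\qquad J_{ij}=\sup_{y,a,b}\left|\log\frac{m_{i,a}(y^{j,b})}{m_{i,a}(y)}\right|,\qquad J=\sup_i\sum_{j\ne i}J_{ij}.$$
Thus $J_{ij}=J_{ji}$ is the largest mixed second difference of the energy at $i$ and $j$. We call the field *summable* if $J<\infty$.

On $\mathbb Z^d$, let $\eta(k)$ be the supremum of $|\log m_{i,a}(y)-\log m_{i,a}(y')|$ over all $i,a$ and all $y,y'$ that agree at distance less than $k$ from $i$. The field is *uniformly continuous* if $\eta(k)\to0$. This holds for every shift invariant absolutely summable potential. A *Markov field* is one whose $\gamma_i$ depend only on sites within a fixed distance $r$ of $i$. It is both summable and uniformly continuous.

We write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$. For marginals on $\Lambda$, relative entropy is denoted by $\mathrm{KL}_\Lambda$ and total variation distance by $\|\cdot\|_\Lambda$.

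### 2.2 Synchronous Samplers

A *synchronous sampler*, or probabilistic cellular automaton, is a kernel
$$P(x,\cdot)=\bigotimes_{i\in V}p_i(\cdot\mid x).$$
It is *positive* if $p_i(s\mid x)\ge\varepsilon>0$ for all $i,s,x$, and *exact* if $\mu P=\mu$. It has *finite range* $R\ge1$ if $p_i$ reads only sites within distance $R$ of $i$. Finite range and shift invariance are assumed only where stated. We set
$$B=1/(\varepsilon\tau).$$

The sampler is *exponentially ergodic* if there are $C,\kappa>0$ such that $\|\delta_xP^t-\mu\|_\Lambda\le C|\Lambda|e^{-\kappa t}$ for all $x$, $t$ and finite $\Lambda$.

## 3 Sequential Relaxation

Let $E_i$ be the kernel that redraws site $i$ from its conditional law. Write $\mathrm{Var}_i$, $\mathrm{Cov}_i$ and $\mathrm{Ent}_i$ for variance, covariance and entropy under that law, where $\mathrm{Ent}\,u=\mathrm E[u\log u]-\mathrm Eu\log \mathrm Eu$.

The Gibbs sampler, run at one update per site per unit time, has generator $L=\sum_i(E_i-I)$. Its Dirichlet form and its entropy production at a law $u\mu$ are
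$$\mathcal E(\varphi)=\sum_i\int \mathrm{Var}_i\varphi\,d\mu,\qquad \mathcal I(u)=\sum_i\mathcal I_i(u),\quad \mathcal I_i(u)=\int\mathrm{Cov}_i(u,\log u)\,d\mu .$$
We shall use the elementary bounds
$$\mathcal I(u)\ge4\mathcal E(\sqrt u),\qquad \mathcal I_i(u)\ge\int\mathrm{Ent}_iu\,d\mu. \tag{1}$$

The field satisfies a *logarithmic Sobolev inequality* (LSI) with constant $\alpha>0$ if
$$\alpha\,\mathrm{Ent}_\mu(\varphi^2)\le\mathcal E(\varphi) \tag{2}$$
for all local functions $\varphi$, that is, functions of finitely many sites. This holds under strong spatial mixing (Martinelli and Olivieri [10]). For the Ising ferromagnet it holds at all temperatures above the critical one (Bauerschmidt and Dagallier [11]).

A field on $\mathbb Z^d$ is *weakly mixing* if, for some $C,\kappa>0$, all finite $\Lambda\subset W$ and all $\xi$,
$$\|\mu_W^\xi-\mu\|_\Lambda\le C|\Lambda|e^{-\kappa\,\mathrm{dist}(\Lambda,W^c)}. \tag{3}$$

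We need two known results.

**Theorem 1.** *(a) (Dobrushin and Shlosman [12]; Martinelli, Olivieri and Schonmann [13]; [10].) Let $\mu$ be a Markov field on $\mathbb Z^2$ with shift invariant conditional probabilities. Suppose there are a square $Q$ and numbers $a_j$, $j\notin Q$, with $\sum_ja_j<|Q|$ and the following property. Whenever $\xi,\xi'$ differ only at $j$, the laws $\mu_Q^\xi$ and $\mu_Q^{\xi'}$ can be coupled with at most $a_j$ expected disagreements. Then $\mu$ satisfies an LSI.*

*(b) (Holley and Stroock [14].) Let $V$ be finite and $\mu_T\propto e^{-H/T}$. Let $H(x,y)$ be the least possible maximum of $H$ along a path of one-site changes from $x$ to $y$, and put*
$$H^*=\max_{x,y}\,[H(x,y)-H(x)-H(y)]+\min H .$$
*For $T\le1$, the field $\mu_T$ satisfies an LSI with constant $c_HTe^{-H^*/T}$, where $c_H>0$ does not depend on $T$.*

Part (b) is usually stated for the Metropolis form, which is at most a constant times $\mathcal E$.

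## 4 The Difficulty with Synchronous Updating

On a finite image, positivity makes two copies of the chain meet in one step with probability at least $(q\varepsilon)^{|V|}$. This bound is useless for large images. Comparison of transition rates, the usual tool in continuous time, does not help either: a synchronous step that changes exactly one pixel is exponentially unlikely.

Marcovici and Taati [9] split off independent noise from $P$. When the pixels of $\mu$ are independent, the noise can be chosen to preserve $\mu$, and then so does the remaining factor. Independent noise does not preserve an interacting field.

For bounded degree, it turns out that one can split off the Gibbs sampler itself.

**Theorem 2.** *Let $V$ be finite, and let each $\gamma_i$ depend only on $i$ and its neighbors in a graph of degree at most $\Delta$. There is $s=s(\varepsilon,\Delta)>0$ such that every exact positive synchronous sampler can be written as*
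$$P=Ke^{sL},$$
*where $K$ is a stochastic matrix and $\mu K=\mu$.*

The time $s$ obtained in the proof deteriorates with $\Delta$, which is large under severe blur. For that case we use another argument. Given the new image, the likelihood ratios of the individual pixels are functions of the previous image. Exactness determines the mean of every product of these ratios over distinct sites, whatever the sampler is (Lemma 8). These means show that the ratios behave almost as independent variables, so their contributions to the entropy loss add up.

## 5 Convergence of Synchronous Samplers

Our main result is the following inequality. It needs no locality of the sampler.

**Theorem 3.** *Let $\mu$ be a summable Gibbs field and $P$ an exact positive synchronous sampler. If $\mathrm{KL}(\nu)<\infty$ and $\nu P=u\mu$, then*
$$\mathrm{KL}(\nu)-\mathrm{KL}(\nu P)\ \ge\ c\,\mathcal I(u),\qquad c=\frac1{4q(B+e^J)(1+\log B)}. \tag{4}$$
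*If $V$ is finite, $\lambda$ is the spectral gap of $L$, and $\|P\|$ is the norm of $P$ on mean zero functions in $L^2(\mu)$, then*
$$\frac{2c\lambda}{1+2c\lambda}\le1-\|P\|^2\le\frac\lambda\tau. \tag{5}$$

By (5), the one-step contraction in variance is determined by the field, up to constants depending only on $q,\varepsilon,\tau,J$. Independent noise acting on the uniform field shows that the dependence of $c$ on $\varepsilon$ is optimal up to the logarithm.

**Theorem 4.** *Under the assumptions of Theorem 3, suppose that $\mu$ satisfies an LSI with constant $\alpha$. Then*
$$\mathrm{KL}(\nu P^t)\le(1+4c\alpha)^{-t}\,\mathrm{KL}(\nu). \tag{6}$$
*If $V=\mathbb Z^d$ and $P$ has range $R$, then for every $x$ and every finite $\Lambda$,*
$$\|\delta_xP^t-\mu\|_\Lambda^2\le\tfrac12\,|\Lambda|\,(2Rt+1)^d\log(1/\tau)\,(1+4c\alpha)^{-t}. \tag{7}$$
*In particular, $P$ is exponentially ergodic and $\mu$ is its only stationary law.*

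On a finite image $\mathrm{KL}(\delta_x)\le|V|\log(1/\tau)$. So for fixed $c,\alpha,\tau$, inequality (6) gives mixing in $O(\log|V|)$ steps.

In the plane the hypothesis is also necessary.

**Theorem 5.** *Let $\mu$ be a Markov field on $\mathbb Z^2$ with shift invariant conditional probabilities, and let $P$ be an exact positive synchronous sampler of finite range. The following are equivalent:*

1. *$P$ is exponentially ergodic.*
2. *$\mu$ is weakly mixing.*
3. *$\mu$ satisfies an LSI.*

Thus, for these fields, exponential ergodicity does not depend on which such sampler is used.

At low temperature several fields may share the conditional probabilities $\gamma_i$, and convergence to $\mu$ itself cannot be expected. We measure the failure of the Gibbs equation at site $i$ by
$$e_{i,h}(\nu)=\|\nu-\nu E_i\|_{i+[-h,h]^d}.$$
A law has the conditional probabilities $\gamma_i$ if and only if all these numbers vanish.

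**Theorem 6.** *Let $\mu$ be a uniformly continuous Gibbs field on $\mathbb Z^d$, and let $P$ be an exact positive synchronous sampler of finite range. Fix $h$. As $\min(n,t)\to\infty$,*
$$\frac{\mathrm{KL}_\Lambda(\delta_xP^t)}{|\Lambda|}\to0\qquad\text{and}\qquad\frac1{|\Lambda|}\sum_{i\in\Lambda}e_{i,h}(\delta_xP^t)\to0, \tag{8}$$
*uniformly over initial images $x$ and cubes $\Lambda$ of side $n$.*

*If $P$, the family $(\gamma_i)$ and the initial law $\nu$ are shift invariant, then every weak limit point of $\nu P^t$ is a Gibbs field with conditional probabilities $\gamma_i$.*

## 6 Application to Blurred Images

Consider the compound model of [2] on a torus, with intensities $f$ and data $g$ quantized to $\{0,\dots,G\}$. Each site carries one intensity and two line elements. The posterior energy is
$$H(f,l)=\frac1{2\sigma_{\rm n}^2}\|g-Df\|^2+\text{nearest neighbor terms}.$$

Let the blur $D$ be circulant, with nonnegative coefficients of sum one. A one-site change alters the first term by at most $G^2/\sigma_{\rm n}^2$. The mixed difference of that term at $i,j$ is at most $G^2(D^TD)_{ij}/\sigma_{\rm n}^2$, and the rows of $D^TD$ sum to one.

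Hence $1/\tau$ and $J$ have bounds that depend on neither the image size nor the point spread function. For a given $\varepsilon$, the same is true of $1/c$. This includes the untruncated atmospheric blur of [2]. The bounds do depend on the range $G$.

We finally let the temperature vary. For any energy $H$ on a finite image, let $H_1$ be its largest one-site change and let $H_2$ be the value of $J$ at $T=1$.

**Corollary 7.** *For each $T$, let $P_T$ be a synchronous sampler that is exact for $\mu_T\propto e^{-H/T}$. Suppose its one-site probabilities are at least $\varepsilon_0e^{-\theta/T}$, where $\varepsilon_0>0$ and $\theta\ge0$. Apply $P_{T(t)}$ at step $t$, with $T(t)=C_T/\log(t+2)$ and*
$$C_T>H^*+\max(\theta+H_1,\,H_2).$$
*From any initial image, the law of the chain converges to the uniform law on the global minimizers of $H$.*

The corresponding sequential condition is $C_T>H^*$ [14]. In the model above, for a given $\theta$, the additional term is bounded independently of the image size and the blur.

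## 7 Conclusions

For summable fields, positivity and exactness force a synchronous sampler to dissipate entropy at the rate of the Gibbs sampler, up to an explicit constant. No reversibility is needed. This yields exponential convergence under an LSI and a sharp criterion in the plane, and the same method gives convergence in density at every temperature. We have not removed the exceptional sites from Theorem 6, so Question 1 of [9] is not settled here for arbitrary initial images at low temperature.

## Appendix: Proofs of the Convergence Theorems

### A.1 Two Lemmas

Let $\mu$ be a Gibbs field and $P$ an exact positive synchronous sampler. Let $\nu=v\mu$ have finite relative entropy, and write
$$\mathcal D=\mathrm{KL}(\nu)-\mathrm{KL}(\nu P).$$

Put $\mathbb P(dx,dy)=\mu(dx)P(x,dy)$, and let $\mathbb P_y$ be the conditional law of $x$ given $y$. By exactness $y$ has law $\mu$, so $\nu P=u\mu$ with $u(y)=\mathbb P_y[v]$. Where $u(y)>0$, let $\mathbb Q_y=v\,\mathbb P_y/u(y)$. The chain rule for relative entropy gives
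$$\mathcal D=\int u(y)\,\mathrm{KL}(\mathbb Q_y\,\|\,\mathbb P_y)\,d\mu(y). \tag{9}$$

Fix $a\ne0$ and write $m_i=m_{i,a}$. For $A=\{i_1,\dots,i_n\}$, let $y^A$ be obtained by adding $a$ at all sites of $A$. Define
$$m_A(y)=\prod_{k=1}^nm_{i_k}\big(y^{\{i_1,\dots,i_{k-1}\}}\big),\qquad \zeta_i(x,y)=\frac{p_i(y_i+a\mid x)}{p_i(y_i\mid x)}.$$
Changing variables one site at a time gives $\int m_A(y)F(y^A)\,d\mu=\int F\,d\mu$ for every $F\ge0$.

**Lemma 8.** *For $\mu$-almost every $y$ and all finite $A$,*
$$\mathbb P_y\Big[v\prod_{i\in A}\zeta_i\Big]=m_A(y)\,u(y^A),\qquad \mathbb P_y\Big[\prod_{i\in A}\zeta_i\Big]=m_A(y).$$

*Proof.* Since $P(x,\cdot)$ is a product law, for every $F\ge0$ we have
$$\mathbb P\Big[v(x)F(y^A)\prod_{i\in A}\zeta_i\Big]=\mathbb P[v(x)F(y)]=\int uF\,d\mu=\int m_A(y)u(y^A)F(y^A)\,d\mu .$$
The map $y\mapsto y^A$ is a bijection, so the first identity follows. The second is the case $v=1$. □

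Taking $A=\{i\}$ shows that $u(y)$ and $u(y^{i,a})$ vanish together, almost everywhere. Where they do not vanish,
$$\rho_{i,a}(y):=\frac{u(y^{i,a})}{u(y)}=\mathbb Q_y\Big[\frac{\zeta_i}{m_i}\Big]\le B. \tag{10}$$

Let $\psi(\rho)=(\rho-1)_+^2/\rho$. This function is Lipschitz with constant one. Write the covariance in $\mathcal I_i$ as a sum over pairs of values, and count each pair from the side where $u$ is smaller. This gives
$$\mathcal I_i(u)=\sum_{a\ne0}\int\gamma_i(y^{i,a})\,u\,(\rho_{i,a}-1)_+\log\rho_{i,a}\,d\mu\le(1+\log B)\sum_{a\ne0}\int u\,\psi(\rho_{i,a})\,d\mu. \tag{11}$$
The inequality uses $\rho\log\rho\le(\rho-1)(1+\log\rho)$ for $\rho\ge1$.

The next lemma bounds a shift of conditional means by a relative entropy, in the spirit of the entropic stability of Chen and Eldan [15]. It uses the following inequality of Finner [16]. Let $s_i$ be independent variables, let $F_e\ge0$ depend only on $(s_i)_{i\in e}$, and let $w_e\ge0$ satisfy $\sum_{e\ni i}w_e\le1$ for all $i$. Then $\mathrm E\prod_eF_e^{w_e}\le\prod_e(\mathrm EF_e)^{w_e}$.

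**Lemma 9.** *Let $U\subset V$ and $\eta\ge0$. Let $\Theta_{ij}=\Theta_{ji}\ge0$ have row sums at most $\Theta$. Suppose that, for all finite $A\subset U$,*
$$m_A\le\exp\Big(\eta|A|+\sum_{\{i,j\}\subset A}\Theta_{ij}\Big)\prod_{i\in A}m_i. \tag{12}$$
*Then*
$$\mathcal D\ge\frac1{4(B+e^\Theta)}\sum_{i\in U}\int u\,\psi(e^{-\eta}\rho_{i,a})\,d\mu .$$

*Proof.* By monotone convergence we may take $U$ finite. Fix $y$ with $u(y)>0$ for which Lemma 8 holds. Put
$$Y_i=e^{-\eta}\zeta_i/m_i\in[0,B],\qquad z_i=\mathbb Q_y[Y_i]=e^{-\eta}\rho_{i,a}(y).$$
With $M=B+e^\Theta$, define
$$b_i=\frac{(z_i-1)_+}{2Mz_i}\in[0,\tfrac12],\qquad \Phi=\prod_{i\in U}(1-b_i+b_iY_i).$$
The variational formula for relative entropy gives
$$\mathrm{KL}(\mathbb Q_y\,\|\,\mathbb P_y)\ge\mathbb Q_y[\log\Phi]-\log\mathbb P_y[\Phi]. \tag{13}$$

*Step 1: Bound $\mathbb P_y[\Phi]$ from above.* Let $s_i$ be independent Bernoulli variables with means $b_i$. Expanding $\Phi$ and using Lemma 8 and (12), we get
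$$\mathbb P_y[\Phi]\le\mathrm E\exp\Big(\sum_{\{i,j\}}\Theta_{ij}s_is_j\Big).$$
If $\Theta=0$, the right side is one. Otherwise apply Finner's inequality with $F_{ij}=e^{\Theta s_is_j}$ and $w_{ij}=\Theta_{ij}/\Theta$:
$$\log\mathbb P_y[\Phi]\le\sum_{\{i,j\}}w_{ij}\log\big(1+(e^\Theta-1)b_ib_j\big)\le e^\Theta\sum_ib_i^2 .$$

*Step 2: Bound $\mathbb Q_y[\log\Phi]$ from below.* Only sites with $z_i>1$ contribute. For these,
$$\mathbb Q_y[(Y_i-1)^2]\le Bz_i-2z_i+1\le Bz_i.$$
Since $\log(1+w)\ge w-w^2$ for $w\ge-1/2$,
$$\mathbb Q_y[\log\Phi]\ge\sum_i\big(b_i(z_i-1)-Bz_ib_i^2\big).$$

By the two steps, the right side of (13) is at least
$$\sum_i\big(b_i(z_i-1)-Mz_ib_i^2\big)=\frac1{4M}\sum_i\psi(z_i).$$
Inserting this in (9) proves the lemma. □

### A.2 Proof of Theorem 3

By the definition of $J_{ij}$, condition (12) holds with $U=V$, $\eta=0$ and $\Theta_{ij}=J_{ij}$. Sum Lemma 9 over $a\ne0$ and use (11). This gives (4).

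Now let $V$ be finite. Apply (4) to $v=1+\delta\varphi$, where $\varphi$ has mean zero, and compare the terms of order $\delta^2$. With $P^*$ the adjoint of $P$,
$$\mathrm{Var}_\mu\varphi-\mathrm{Var}_\mu P^*\varphi\ge2c\,\mathcal E(P^*\varphi)\ge2c\lambda\,\mathrm{Var}_\mu P^*\varphi .$$
Since $\|P^*\|=\|P\|$, this is the lower bound in (5).

For the upper bound, apply the Efron–Stein inequality to the product law $P(x,\cdot)$. A variance is a minimum of mean squares, and $\gamma_i\ge\tau$, so any one-site variance is at most $\tau^{-1}\mathrm{Var}_i$. By exactness,
$$\mathrm{Var}_\mu\varphi-\mathrm{Var}_\mu P\varphi=\int\mathrm{Var}_{P(x,\cdot)}\varphi\,d\mu(x)\le\tau^{-1}\mathcal E(\varphi).$$
Take for $\varphi$ an eigenfunction of $-L$ with eigenvalue $\lambda$. □

### A.3 Proof of Theorem 4

The density $u$ need not be local, so we first extend (2) to all $\varphi\in L^2(\mu)$.

Since $1/\gamma_i=\sum_am_{i,a}$, a change at $j\ne i$ alters $\gamma_i$ by at most $J_{ij}$. As $J<\infty$, Liggett's construction applies, and the local functions form a core for the self-adjoint operator $L$ on $L^2(\mu)$ [17, Theorem I.3.9 and Sect. IV.4].

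The form $\mathcal E$ with domain $\{\varphi:\mathcal E(\varphi)<\infty\}$ is closed, being a sum of bounded nonnegative forms. Its self-adjoint operator agrees with $-L$ on local functions, and so equals $-L$. Local functions are therefore dense in this domain for the form norm. Lower semicontinuity of entropy extends (2) to the whole domain, and outside the domain (2) is trivial.

Now (1), (2) and (4) give $\mathcal D\ge4c\alpha\,\mathrm{KL}(\nu P)$. Iteration proves (6).

For (7) we combine entropy decay with finite speed of propagation, as in [9, 18]. Let $W$ be the set of sites within distance $Rt$ of $\Lambda$, and let $\nu$ be $\mu$ conditioned to agree with $x$ on $W$. Then
$$\mathrm{KL}(\nu)\le|\Lambda|(2Rt+1)^d\log(1/\tau),$$
and $\nu P^t$ and $\delta_xP^t$ have the same marginal on $\Lambda$. Pinsker's inequality and (6) give (7). □

### A.4 Proof of Theorem 5

Theorem 4 shows that 3 implies 1.

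*Step 1: Show that 1 implies 2.* Run the chain from $X_0\sim\mu$, using an independent uniform variable at each site and time. Let $t$ be the largest integer with $2Rt<\mathrm{dist}(\Lambda,W^c)$.

Given $X_0$, the restrictions of $X_t$ to $\Lambda$ and to $W^c$ use disjoint sets of uniform variables, so they are independent. Since $X_t\sim\mu$, the marginal of $\mu_W^\xi$ on $\Lambda$ is an average of marginals of the laws $\delta_xP^t$. This gives (3) for almost every $\xi$. Continuity and full support extend it to every $\xi$.

*Step 2: Show that 2 implies 3.* This is essentially the theorem of [13]. Weak mixing is formulated there with a sum over sites, so we adapt the argument to (3) and verify the hypothesis of Theorem 1(a).

Let $Q$ be a square of large side $n$, and let $\xi,\xi'$ differ only at a site $j$ within distance $r$ of $Q$. Put $w=\lceil\log^2n\rceil$ and $w'=\lceil C_1\log w\rceil$, with $C_1$ a large constant. Consider the separating sets
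$$\Gamma_k=\{i\in Q:\ 2kw\le\mathrm{dist}(i,j)<2kw+r\},\qquad 1\le k\le n^{1/4}.$$
Discard the $O(1)$ values of $k$ for which a side of the annulus lies within distance $2w$ of a parallel side of $Q$. For the other values, the sites of $\Gamma_k$ within distance $w$ of $Q^c$ lie in $O(1)$ rectangles of size $r\times w$, perpendicular to the sides of $Q$.

Reveal the two images on these sets in increasing order of $k$, always using a maximal coupling of their conditional laws. Each $\Gamma_k$ is revealed in three parts.

1. First reveal the sites at distance at least $w$ from $Q^c$. They are also at distance at least $w$ from the earlier sets. Apply (3), with $W$ the unrevealed part of $Q$. The images agree on these sites with probability at least $1/2$.
2. Next reveal the remaining sites at distance at least $w'$ from $Q^c$ and from all revealed sites. There are $O(w)$ of them, so (3) again gives agreement with probability at least $1/2$.
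3. There remain $O(w')$ sites. On them the images agree with probability at least $\tau^{O(w')}$.

Whatever happened earlier, the images thus agree on $\Gamma_k$ with probability at least $w^{-O(1)}$. When they do, the Markov property allows us to make them equal beyond $\Gamma_k$. The expected number of disagreements is at most
$$O(n^{1/2}w^2)+n^2\exp\big(-n^{1/4}w^{-O(1)}\big)=o(n).$$
Only $O(n)$ sites $j$ influence $Q$. Hence $\sum_ja_j=o(n^2)$, and Theorem 1(a) applies. □

### A.5 Proof of Theorem 6

Here $J$ may be infinite. The letter $C$ denotes constants depending only on $q,\varepsilon,\tau,d$.

*Step 1: Bound the entropy production by the entropy loss.* On each coset of $k\mathbb Z^d$, condition (12) holds with $\eta=\eta(k)$ and $\Theta=0$. By (10), we have $\psi(\rho_{i,a})\le\psi(e^{-\eta}\rho_{i,a})+\eta B$. Sum Lemma 9 over the $k^d$ cosets and over $a$, and use (11). For every finite $W$ this gives
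$$\sum_{i\in W}\mathcal I_i(u)\le C\big(k^d\mathcal D+\eta(k)|W|\big). \tag{14}$$

*Step 2: Bound the entropy by the entropy production.* Let $U$ be a cube of side $\ell$. The ratio of the probabilities of two patterns under $\mu_U^\xi$ is a product of at most one factor $m_{i,a}$ per site. A change of $\xi$ therefore alters $\log\mu_U^\xi$ by at most
$$\omega(\ell)=\sum_{i\in U}\eta(\mathrm{dist}(i,U^c))=o(\ell^d).$$

Let $W$ be a disjoint union of such cubes, and expand $\mathrm{KL}_W(u\mu)$ over them by the chain rule. In the term of a cube $U$, replace conditioning on the earlier cubes by conditioning on all of $U^c$. This can only decrease the conditional Shannon entropy under $u\mu$. It changes the logarithm of the conditional probability under $\mu$ by at most $\omega(\ell)$. The term is therefore at most
$$\omega(\ell)+\int\mathrm{Ent}_{\mu_U^\xi}u\,d\mu(\xi).$$

Entropy tensorizes for the uniform law on $S^U$, and the probabilities of $\mu_U^\xi$ lie in $[\tau^{\ell^d},1]$. The perturbation argument of [18] bounds the last integral by $\tau^{-\ell^d}\sum_{i\in U}\int\mathrm{Ent}_iu\,d\mu$. With (1), we obtain
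$$\mathrm{KL}_W(u\mu)\le\frac{\omega(\ell)}{\ell^d}|W|+\tau^{-\ell^d}\sum_{i\in W}\mathcal I_i(u). \tag{15}$$

*Step 3: Prove the first limit in (8).* By convexity, $\sup_x\mathrm{KL}_\Lambda(\delta_xP^t)$ does not increase with $t$. We may thus replace $t$ by $\min(t,\lfloor n/R\rfloor)$ and assume $Rt\le n$.

For $n\ge\ell$, choose a cube $W$ containing all sites within distance $Rt$ of $\Lambda$, whose side is a multiple of $\ell$ and at most $4n$. Let $\nu$ be $\mu$ conditioned to agree with $x$ on $W$. Since $\mathrm{KL}(\nu)\le C|W|$, some step $t'\in\{1,\dots,t\}$ loses at most $C|W|/t$ of relative entropy.

By finite range, exactness and the data processing inequality,
$$\mathrm{KL}_\Lambda(\delta_xP^t)=\mathrm{KL}_\Lambda(\nu P^t)\le\mathrm{KL}_W(\nu P^{t'}).$$
Applying (14) and (15) to step $t'$ gives
$$\frac{\mathrm{KL}_\Lambda(\delta_xP^t)}{|\Lambda|}\le C\left[\frac{\omega(\ell)}{\ell^d}+\tau^{-\ell^d}\Big(\eta(k)+\frac{k^d}t\Big)\right].$$
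The right side is made arbitrarily small by choosing $\ell$, then $k$, then $t$ large.

*Step 4: Prove the second limit in (8).* Let $W$ now be the cube of side $3n$ concentric with $\Lambda$. Let $v$ be the density of the marginal of $\delta_xP^{t-1}$ on $W$ with respect to that of $\mu$, and put $\nu=v\mu$. By Step 3, $\mathcal D\le\mathrm{KL}(\nu)=o(n^d)$, uniformly in $x$ and $\Lambda$.

Since $k$ is arbitrary in (14), it follows that $\sum_{i\in\Lambda}\mathcal I_i(u)=o(n^d)$. Pinsker's inequality and (1) give $e_{i,h}(\nu P)^2\le\mathcal I_i(u)/2$. So the average of $e_{i,h}(\nu P)$ over $\Lambda$ tends to zero.

The laws $\nu P$ and $\delta_xP^t$ agree on the sites within distance $n-R$ of $\Lambda$. By uniform continuity, their values of $e_{i,h}$ differ by $o(1)$, uniformly for $i\in\Lambda$. This proves (8).

*Step 5: Treat the shift invariant case.* Integrate the second limit in (8) against the initial law $\nu$. All sites contribute equally, so by convexity
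$$e_{i,h}(\nu P^t)\le\int e_{i,h}(\delta_xP^t)\,d\nu(x)\to0$$
for every $i$ and $h$. Each $e_{i,h}$ is weakly continuous, and therefore vanishes at every limit point. □

### A.6 Proof of Theorem 2

We may assume $\Delta\ge1$. The matrix $K=Pe^{-sL}$ has row sums one and preserves $\mu$. It remains to show that $\pi e^{-sL}(y)>0$ for every $y$ and every product law $\pi$ with one-site probabilities at least $\varepsilon$.

Expand the exponential and group the terms by the set of sites that occur:
$$e^{-sL}=e^{s|V|}\sum_{A\subset V}N_A,\qquad N_A=\sum_{n\ge0}\frac{(-s)^n}{n!}\sum_{\substack{(i_1,\dots,i_n):\\ \{i_1,\dots,i_n\}=A}}E_{i_1}\cdots E_{i_n}.$$
Put $w(A)=\pi N_A(y)/\pi(y)$.

Updates in different connected components of $A$ commute, and none reads a site changed in another component. Since $\pi$ is a product law, $w(A)$ is the product of $w$ over these components. Each product $E_{i_1}\cdots E_{i_n}$ is a stochastic matrix that changes only sites of $A$. Counting surjections onto $A$ therefore gives
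$$|w(A)|\le\delta^{|A|},\qquad\delta=(e^s-1)/\varepsilon .$$
Choose $s>0$ so that $e\Delta2^{\Delta+1}\delta\le1/3$.

Let $Z(U)=\sum_{A\subset U}w(A)$, so that $Z(\emptyset)=1$. Following Dobrushin's inductive method [19], we show that
$$Z(U)\ge\tfrac12Z(U\setminus\{i\})>0\qquad\text{for all } i\in U.$$
Splitting off the component of $i$ gives
$$Z(U)=Z(U\setminus\{i\})+\sum_{A}w(A)\,Z(U\setminus\bar A).$$
Here $A$ runs over the connected subsets of $U$ containing $i$, and $\bar A$ is $A$ together with its neighbors.

By the induction hypothesis, $0<Z(U\setminus\bar A)\le2^{(\Delta+1)|A|}Z(U\setminus\{i\})$. There are at most $(e\Delta)^k$ such sets $A$ of size $k$. The sum is thus at most $Z(U\setminus\{i\})\sum_{k\ge1}3^{-k}$ in absolute value, which completes the induction. Hence $Z(V)>0$. □

### A.7 Proof of Corollary 7

At temperature $T$ we may take $B=(q/\varepsilon_0)e^{(\theta+H_1)/T}$ and $J=H_2/T$. By Theorem 1(b) and the condition on $C_T$, there is $\beta<1$ such that $4c\alpha\ge t^{-\beta}$ at temperature $T(t)$, for all large $t$.

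Let $d_t$ be the relative entropy of the law after step $t$ with respect to $\mu_{T(t)}$. We have
$$\left|\log\frac{\mu_{T(t)}}{\mu_{T(t-1)}}\right|\le(\max H-\min H)\left|\frac1{T(t)}-\frac1{T(t-1)}\right|=O(1/t).$$
So (6) gives
$$d_t\le\frac{d_{t-1}+O(1/t)}{1+t^{-\beta}}.$$
Since $\sum_tt^{-\beta}=\infty$ and $1/t=o(t^{-\beta})$, it follows that $d_t\to0$. Finally, $\mu_{T(t)}$ tends to the uniform law on the global minimizers. □
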